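# One Confidence Set for All Anonymous Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers usually report a single confidence set, while their readers face many different decisions. We show that this costs little when the parameter describes many units and decisions do not depend on the units' names. For $n$ bounded normal means, we construct an explicit confidence set that does not depend on the loss. In every permutation-invariant problem, as-if optimization over this set, with lotteries allowed, reproduces every equivariant certified decision based on a constant fraction of the data, up to a small error in level and certificate. The fraction does not depend on $n$, and for per-capita losses the error in the certificate is one standard error of the grand mean. With equal data and per-capita losses, the certificate is asymptotically no larger than the realized loss of any equivariant rule, including the empirical Bayes oracle. Sets of fixed shape, such as max-$t$ sets, need polynomially more data. So does every set if either anonymity or lotteries are dropped.

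## 1. Introduction

A researcher who publishes estimates for many schools, hospitals or neighborhoods rarely knows how they will be used. One reader will choose a single unit, another will choose the best third, and another will want to bound the inequality among units. Frequentist practice gives all of them the same report, typically a confidence set. Statistical decision theory would design a separate procedure for each. It is natural to ask how much the common report costs.

Andrews and Chen (2025) provide a language for this question. They call a recommended action $\delta(Y)$ and a loss bound $R(Y)$ a $1-\alpha$ *P-certified decision* if
$$P_\theta\{L(\delta(Y),\theta)\le R(Y)\}\ge 1-\alpha\quad\text{for all }\theta. \tag{1}$$
Minimizing worst-case loss over a confidence set, the as-if optimization of Manski (2021), produces such a pair. They prove conversely that every certified decision is weakly dominated by as-if optimization over some confidence set. That set, however, is obtained by inverting the certificate to be matched, so it changes with the decision problem. They identify an optimal set when $\theta$ is scalar and the loss is monotone. Their results leave open whether one set can serve many decision-makers well when $\theta$ is high-dimensional.

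This paper answers the question for *anonymous* problems, in which relabeling the units does not change the loss. Selection, ranking, matching and inference on winners are all of this kind. The loss need not be convex, monotone or additive across units. Our confidence set retains a value of $\theta$ when the residuals $Y-\theta$ look like normal noise that is independent of $\theta$.

We first show that this set is essentially complete for all anonymous problems at once, up to a constant factor in sample size. Take any anonymous certified decision, including one designed with knowledge of the loss and of the empirical distribution of $\theta$. Our set, computed from $T$ times as much data per unit, supports the same recommendation with nearly the same certificate and level. The factor $T$ is the same for every $n$, every problem and every $\theta$. The decision-maker must be allowed to randomize.

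We then compare procedures that use the same data. As $n$ grows, for per-capita losses, the as-if certificate is no larger than the loss actually incurred by any anonymous rule, certified or not. For selection problems this holds for ordinary, non-randomized as-if optimization. Thus a minimax decision over the right confidence set attains the oracle of Robbins (1951), and certifies that it has done so.

Finally, we show that the ingredients are needed. The factor $T$ must grow polynomially in $n$ if the set has a fixed shape, if anonymity is dropped, or if randomization is forbidden.

The closest antecedent is Van Parys, Mohajerin Esfahani and Kuhn (2021). For i.i.d. data on a fixed space, they show that optimizing over a relative entropy ball is least conservative for every expected-cost problem, when the error probability must vanish exponentially. We hold the error probability fixed, and the number of parameters equals the number of observations. Kiyani et al. (2025) and Wang and Dobriban (2026) derive optimal prediction sets for a given loss. Weinstein (2021) characterizes the oracle in permutation-invariant problems. Ignatiadis and Wager (2022) and Petrou-Zeniou (2026) cover posterior means under random effects, and Chen et al. (2025) estimate the welfare of parametric selection rules. The idea that one procedure can compete on all symmetric problems appears in Acharya et al. (2017), for estimating properties of discrete distributions. Our proofs use a method of Han and Niles-Weed (2024), refined by Liang and Han (2025), for comparing shuffled and i.i.d. samples. The main new step is a coupling of the shuffled data *together with the shuffled parameters*.

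Section 2 constructs the set and states the main results. Section 3 illustrates them with neighborhood selection, and Section 4 treats other sampling models. Remaining proofs are in the Appendix.

## 2. Anonymous certified decisions

Let $\Theta=[0,1]^n$. The analyst observes $Y\sim\mathcal N(\theta,\tau^2I_n)$ with $\tau$ known. A decision problem consists of an action set $\mathcal A$ and a loss $L(a,\theta)$ that is continuous in $\theta$. We take $\mathcal A$ finite to avoid questions of measurability; no bound depends on its size. All rules may be randomized. Permutations $\pi$ act on vectors by relabeling coordinates.

**Definition 1.** A problem is *anonymous* if permutations also act on $\mathcal A$ and $L(\pi a,\pi\theta)=L(a,\theta)$. A rule is *anonymous* if $(\delta(\pi y),R(\pi y))$ has the same law as $(\pi\delta(y),R(y))$ for all $y$ and $\pi$. A loss is *per-capita* if $|L(a,\theta)-L(a,\theta')|\le\|\theta-\theta'\|_1/n$.

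A decision-maker who acts as if $\hat\Theta(Y)$ were the parameter space faces a certification problem with no data. We let her solve it with a lottery.

**Definition 2.** An *as-if rule with tolerance $\beta$* draws $(\delta,R)$ from a lottery $\lambda$ on $\mathcal A\times\bar{\mathbb R}$, chosen after seeing $Y$, such that
$$\lambda\{(a,r):L(a,\theta)>r\}\le\beta\quad\text{for all }\theta\in\hat\Theta(Y). \tag{2}$$
Let $R^*_\beta(Y)$ be the smallest $r$ for which some lottery with constant certificate $r$ satisfies (2).

Ordinary as-if optimization is the case $\beta=0$, since $R_0^*(Y)=\min_a\sup_{\theta\in\hat\Theta(Y)}L(a,\theta)$.

We now construct the set. Let $H_r$ be the Hermite polynomials, orthonormal under $\mathcal N(0,1)$, and let $\psi(z)=(2^{-r/2}H_r(z))_{r\ge1}\in\ell^2$. By Mehler's formula,
$$\langle\psi(z),\psi(z')\rangle=\tfrac{2}{\sqrt3}\exp\{(4zz'-z^2-z'^2)/6\}-1 .$$
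Let $\mathcal D_l$ be the partition of $[0,1]$ into $2^l$ dyadic intervals. Given a candidate $\theta$, write $i\in I$ for $\theta_i\in I$, let $n_I$ count these units, and put $z_i=(y_i-\theta_i)/\tau$. Define
$$V_I=\frac1{n_I}\Big\|\sum_{i\in I}\psi(z_i)\Big\|^2,\qquad 
\hat\Theta_\gamma(y)=\Big\{\theta\in\Theta:\ \sum_{l\ge0}\frac{2^{-l}}{(l+1)(l+2)}\sum_{I\in\mathcal D_l}V_I\le\frac1\gamma\Big\}, \tag{3}$$
with $V_I=0$ if $n_I=0$. Each $V_I$ is a smooth test of normality in the sense of Neyman (1937). As in Davies and Kovac (2001), residuals are examined at many scales. Here the groups are formed by the candidate parameter itself.

**Proposition 1.** *$\hat\Theta_\gamma$ is a $1-\gamma$ confidence set. Any as-if rule over it with tolerance $\beta$ is $1-\gamma-\beta$ P-certified.*

*Proof.* At the true $\theta$, the $\psi(z_i)$ are independent with mean zero and $E\|\psi(z_i)\|^2=1$. So $EV_I\le1$ and the sum in (3) has mean at most one. Markov's inequality gives coverage. Given coverage, (2) bounds the probability of error by $\beta$. ∎

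### 2.1 Optimality of a single confidence set

We compare $\hat\Theta_\gamma$ with benchmark procedures that observe $X\sim\mathcal N(\theta,\sigma^2I_n)$, where $\sigma^2=T\tau^2$. The analyst thus has $T$ times as much data per unit as the benchmark. The loss enters the comparison only through its modulus of continuity,
$$\Delta(h,s)=\sup\big\{|L(a,\theta)-L(a,\theta')|:\ a\in\mathcal A,\ \|\theta-\theta'\|_\infty\le h,\ \|\theta-\theta'\|_1/n\le s\big\}.$$

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $\sigma>0$ and $\gamma,\epsilon\in(0,1/2)$, and let $h=2^{-k}$ and $T$ satisfy*
$$h\le c\,\epsilon^2\min(1,\sigma^2),\qquad T\ge \frac{Ck^2}{\gamma\epsilon^2h}.$$
*Take any $n$, any anonymous problem, and any anonymous $1-\alpha$ P-certified decision $(\tilde\delta(X),\tilde R(X))$. Put $\Delta=\Delta(h,\sigma/\sqrt n)$.*

*(a) Some as-if rule over $\hat\Theta_\gamma(Y)$ with tolerance $\alpha+\epsilon$ has the same law as $(\tilde\delta(X),\tilde R(X)+\Delta)$ under every $\theta$.*

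*(b) If $\beta\ge(\alpha+\epsilon)/(1/2-\epsilon)$, then for every $\theta$,*
$$P_\theta\big\{R^*_\beta(Y)\le\operatorname{median}_\theta\tilde R(X)+\Delta\big\}\ge1-\gamma .$$

For per-capita losses, $\Delta\le\sigma/\sqrt n$. The set (3) depends on none of $L$, $\sigma$, $\epsilon$, $h$ or the benchmark.

Part (a) yields a rule that is best uniformly in $\theta$. Suppose a decision-maker evaluates certificates by a bounded increasing function $U$, and picks the lottery that minimizes $E_\lambda U(r)$ subject to (2). She uses only the reported set and her own loss. Yet she obtains $E_\theta U(R)\le E_\theta U(\tilde R+\Delta)$ at every $\theta$ and against every benchmark.

The levels can also be equalized. If $\gamma<\alpha$, replace the certificate in (a) by $+\infty$ with probability $(\epsilon+\gamma)/(\alpha+\epsilon)$. The resulting rule is $1-\alpha$ P-certified, and this probability is small when $\epsilon$ and $\gamma$ are small relative to $\alpha$.

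**Example 1 (Inference on winners).** Let $\mathcal A=\{1,\dots,n\}$. For the loss $1-\theta_a$ we have $\Delta\le h$, and for the regret $\max_i\theta_i-\theta_a$ we have $\Delta\le2h$. One can take $h$ of order $(\log T)^2/T$, whatever the number of options. The benchmarks include the conditional and hybrid bounds of Andrews, Kitagawa and McCloskey (2024), and all anonymous procedures that borrow strength across units.

**Example 2 (Symmetric functionals).** With a single action, the loss is a symmetric function $f(\theta)$, such as a measure of inequality, and a certificate is an upper confidence bound. For $\beta<1$, $R^*_\beta=\sup_{\hat\Theta_\gamma}f$. If $\alpha+2\epsilon<1/2$, part (b) says that with probability at least $1-\gamma$ this projection bound exceeds the median of any anonymous benchmark bound by at most $\Delta$. This is a high-dimensional counterpart of a uniformly most accurate bound, and it holds for every $f$.

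**Remark 1 (Unequal precision).** Suppose the units fall into $J$ strata with benchmark standard errors $\sigma_j$, and anonymity holds only within strata. Report the product of the $J$ sets (3), and use $\gamma/J$ and $\epsilon/J$ in each stratum. Applying the coupling in the proof to each stratum gives Theorem 1 with $\sigma/\sqrt n$ replaced by $\max_j\sigma_j\sqrt{J/n}$.

The proof of Theorem 1 has the decision-maker add noise to $Y$ and run the benchmark. Given $Y$, the simulated data have a law that is nearly singular to $\mathcal N(\theta,\sigma^2I_n)$ when $n$ is large, so the benchmark's guarantee does not directly apply. We show that the discrepancy almost disappears once the names of the units are erased. For every $\theta$ in the set, the simulated data can be treated as a draw from a nearby rearrangement of $\theta$, where the benchmark is valid.

### 2.2 Optimality with the same data

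For per-capita losses, the factor $T$ is not needed to first order. We can even compare the certificate with the *realized loss* of a rule that offers no guarantee.

**Theorem 2.** *Fix $\tau>0$ and $\gamma,\beta,\eta\in(0,1)$. There is an $n_0$ such that, for all $n\ge n_0$, every anonymous problem with per-capita loss, every anonymous rule $\tilde\delta(Y)$, every $\theta$ and every $r$,*
$$P_\theta\{R^*_\beta(Y)>r+\eta\}\le P_\theta\{L(\tilde\delta(Y),\theta)>r\}+\eta .$$
*If actions assign one of $J$ labels to each unit, so that $\mathcal A\subseteq\{1,\dots,J\}^n$ with permutations acting on coordinates, the same holds for $\beta=0$, with $n_0$ depending on $J$.*

The rule $\tilde\delta$ may be the oracle that knows the empirical distribution of $\theta$. The as-if action has loss at most $R^*_\beta$ with probability at least $1-\gamma-\beta$. Hence, to first order, neither the action nor its certificate gives anything up relative to that oracle.

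### 2.3 Necessity of the ingredients

A set has *fixed shape* if it equals $\{\theta\in\Theta:Y-\theta\in\mathcal K\}$ for a non-random $\mathcal K$. Max-$t$ and Scheffé sets have fixed shape.

**Proposition 2.** *Let $\tau,\gamma\le1/4$ and $\beta<1$, let $n$ be large, and compute $R^*$ from an arbitrary $1-\gamma$ confidence set. In each case below there are a per-capita loss and a $\theta$ at which the stated inequality holds with probability at least $1/2$.*

*(i) If the set has fixed shape: the problem is anonymous and $R^*_\beta\ge\tau/6$, while an anonymous benchmark has $\tilde R=O_P(\sigma n^{-1/4})$.*

*(ii) Without anonymity: there is one action and $R^*_\beta\ge L(\theta)+\tau/6$, while a benchmark has $\tilde R=L(\theta)+O_P(\sigma n^{-1/2})$.*

*(iii) Without lotteries: the problem is anonymous and $R_0^*\ge\tau/6$, while an anonymous benchmark has $\tilde R=7\sqrt{(\log n)/n}$.*

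For fixed $\sigma$, matching these benchmarks requires $T=\sigma^2/\tau^2$ to be at least of order $\sqrt n$, $n$ and $n/\log n$, respectively.

## 3. An illustration: selecting neighborhoods

Andrews and Chen (2025) study the choice of one third of a city's Census tracts. Utility is the mobility gain of movers under the worst relocation pattern in a given class. Their menu of classes runs from the average gain studied by Andrews, Kitagawa and McCloskey (2024) to the gap between the worst selected and best unselected tract, which corresponds to Mogstad et al. (2024). Both confidence sets they use have fixed shape.

Suppose standard errors are equal, and movers' origins are either uniform or adversarial. Every problem on the menu is then anonymous and $2$-Lipschitz in the sup norm, so Theorem 1 covers the whole menu with one set. When movers must spread over a fixed fraction of the tracts, the loss is per-capita up to a constant. Theorem 2 then applies with $J=2$ and no lottery.

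The gain can be of first order. Let half the tracts have mobility $1/2+\tau$ and half $1/2-\tau$. Let utility be mean mobility in the selected tracts minus the overall mean. As $n\to\infty$, selecting the top third of the estimates yields utility $0.864\tau$. The plug-in estimate of this utility tends to $1.578\tau$, and the fixed-width critical value tends to $3\varphi(\Phi^{-1}(2/3))\tau=1.091\tau$. The fixed-width set therefore certifies about $0.49\tau$, however many tracts there are. By Theorem 2, as-if optimization over $\hat\Theta_\gamma$ certifies the full $0.86\tau$ in the limit.

## 4. Other sampling models

Normality gives the set (3) its explicit form, but a universal set exists more generally. Let $Y_i\sim P_{\theta_i}$ independently. Let the benchmark observe independent $X_i\sim Q_{\theta_i}$, where $Q_t$ is obtained from $P_t$ through a Markov kernel $M$. Assume the $Q_t$ are mutually absolutely continuous.

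For laws $B_1,\dots,B_m$, let $\operatorname{Sh}(B_1,\dots,B_m)$ be the law of independent draws listed in uniformly random order. Given $\theta$ and $B=(B_1,\dots,B_n)$, define
$$\bar Q_I=\frac1{n_I}\sum_{i\in I}Q_{\theta_i},\qquad K_I=\operatorname{KL}\big(\operatorname{Sh}(B_i:i\in I)\,\big\|\,\bar Q_I^{\otimes n_I}\big),\qquad D_l(B)=\sum_{I\in\mathcal D_l}K_I, \tag{4}$$
with $K_I=0$ if $n_I=0$. For $h=2^{-k}$, let
$$v_h=\sup_G\iint\chi^2\Big(M(\cdot\mid y)\,\Big\|\int Q_s\,G(ds)\Big)P_t(dy)\,G(dt),$$
where $G$ ranges over finitely supported laws on intervals of length $h$. With $B^y_i=M(\cdot\mid y_i)$, report
$$\hat\Theta(y)=\Big\{\theta\in\Theta:\ \sum_{l\ge k}\frac{2^{-l}D_l(B^y)}{(l-k+1)(l-k+2)}\le\frac{2v_h}{\gamma}\Big\}. \tag{5}$$

**Theorem 3.** *Let $\gamma,\epsilon\in(0,1/2)$ and $v_h\le\gamma\epsilon^2h/32$. For every $n$, (5) is a $1-\gamma$ confidence set that satisfies conclusions (a) and (b) of Theorem 1 with $\Delta=\Delta\big(h,C\epsilon^{-1}\sqrt{h/n}\big)$, where $C$ is universal.*

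For example, let $X_i$ take finitely many values, with probabilities that are Lipschitz in $\theta_i$ and bounded away from zero. Let $Y_i$ consist of $T$ independent copies, and let $M$ pick one at random. Then $v_h=O(h^2+1/T)$, so the condition holds for small $h$ and $T\ge h^{-2}$. Nothing requires $\theta_i$, or the distribution of the $\theta_i$, to be identified.

## 5. Conclusion

In anonymous problems, an analyst need not know the audience's losses. One confidence set matches every tailored anonymous certificate up to a dimension-free factor in sample size, and for per-capita losses it attains the oracle with no extra data. Some questions remain. Our factor $T$ is large and not optimized, and it grows with the range of the parameters relative to the noise. Theorem 2 gives no rate. We also do not provide an efficient algorithm for optimizing over the set.

## Appendix A. Proofs

Throughout, $C$ is a universal constant that may change from line to line, and $W$ is the optimal transport distance for the $\ell_1$ cost. We use two published facts.

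**(E)** The law of independent Bernoulli variables, conditional on their sum being $s$, is stochastically increasing in $s$ (Efron, 1965). By Strassen's theorem, the laws for $s$ and $s+1$ can therefore be coupled to differ in exactly one coordinate.

**(M)** Let $g$ be uniform on a product of symmetric groups acting on $n$ points in total. If $f(g)$ changes by at most $2/n$ under each transposition in the group, then each tail of $f-Ef$ beyond $t$ has probability at most $e^{-nt^2/8}$. This is Azuma's inequality applied to the martingale of Maurey (1979).

### A.1 Three lemmas

The first lemma adapts the permanent argument of Han and Niles-Weed (2024) to random components and an off-center reference law.

**Lemma 1.** *Let $B_1,\dots,B_m$ be independent random (possibly deterministic) laws with densities $f_i=1+g_i$ relative to $Q$. With norms in $L^2(Q)$, put*
$$\bar g=\frac1m\sum_iEg_i,\qquad u=m\|\bar g\|^2,\qquad v=\frac1m\sum_iE\|g_i\|^2 .$$
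*Then $E\operatorname{KL}(\operatorname{Sh}(B_1,\dots,B_m)\|Q^{\otimes m})$ is at most $mv$. If $v\le1/2$, it is also at most $2(u+v)$.*

*Proof.* The first bound follows from data processing and $\operatorname{KL}\le\chi^2$.

The shuffle has density $\frac1{m!}\sum_\pi\prod_if_{\pi(i)}(x_i)$, whose second moment under $Q^{\otimes m}$ is $\operatorname{per}(\langle f_i,f_j\rangle)/m!$. By Jensen's inequality it suffices to bound the mean of this quantity by $e^{2(u+v)}$. By projecting on subspaces that contain the constants and using Fatou's lemma, we may work in finite dimension.

Let $\zeta$ be a standard complex Gaussian vector. By Wick's formula the permanent equals $E_\zeta\prod_i|\langle\zeta,f_i\rangle|^2$. Let $A=\frac1m\sum_iE f_if_i^\top$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Take expectations over the independent $f_i$ and apply the AM–GM inequality:
$$\frac{E\operatorname{per}}{m!}\le\frac{E(\zeta^*A\zeta)^m}{m!}=\sum_{k_1+k_2+\cdots=m}\ \prod_j\lambda_j^{k_j}.$$
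The equality holds because $\zeta^*A\zeta$ is a sum of independent standard exponentials with weights $\lambda_j$.

We have $\operatorname{tr}A=1+v$ and $\lambda_1\ge\langle1,A1\rangle=1$, so $\sum_{j\ge2}\lambda_j\le v$. The right side is thus at most $\lambda_1^m\prod_{j\ge2}(1-\lambda_j)^{-1}\le\lambda_1^m/(1-v)$. For a unit vector $a\cdot1+w$ with $w\perp1$, the quadratic form of $A$ is at most
$$a^2+2a\langle\bar g,w\rangle+v\|w\|^2\le1+\|\bar g\|^2/(1-v).$$
Hence $\lambda_1^m\le e^{2u}$. Finally, $1/(1-v)\le e^{2v}$. ∎

The next lemma is the main step. It uses the notation (4), with $Q_\theta=(Q_{\theta_1},\dots,Q_{\theta_n})$.

**Lemma 2.** *Fix $\theta$, laws $B=(B_1,\dots,B_n)$, $h=2^{-k}$ and $\epsilon\in(0,1)$. Suppose that*
$$\max\{D_l(B),D_l(Q_\theta)\}\le\frac{\epsilon^2}{8}\,2^{l-k}(l-k+1)^2\quad\text{for all }l\ge k. \tag{6}$$
*Draw $X_i\sim B_i$ independently, and let $(\vartheta,X)$ list the pairs $(\theta_i,X_i)$ in uniformly random order. Define $(\vartheta',X')$ in the same way from $Q_\theta$. These can be coupled so that, with probability at least $1-\epsilon$,*
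$$X=X',\qquad\|\vartheta-\vartheta'\|_\infty\le h,\qquad\|\vartheta-\vartheta'\|_1\le C\epsilon^{-1}\sqrt{hn}. \tag{7}$$

*Proof.* Let $\mu$ and $\nu$ be the two laws. Let $\vartheta^l$ record which interval of $\mathcal D_l$ contains each $\vartheta_i$. Under $\mu$, $\vartheta^l$ is uniform over its possible arrangements. Given $\vartheta^l$, the blocks $X_I=(X_i:\vartheta_i\in I)$ are independent, with the shuffled laws in (4).

*Step 1: the coarse data.* Let $O=(X,\vartheta^k)$. Consider the reference law that keeps the law of $\vartheta^k$ and draws each block from $\bar Q_I^{\otimes n_I}$. The laws of $O$ under $\mu$ and $\nu$ have divergences $D_k(B)$ and $D_k(Q_\theta)$ from it. By (6) and Pinsker's inequality, they are within $\epsilon/2$ of each other in total variation.

*Step 2: splitting one interval.* Let $I\in\mathcal D_l$ have halves $I_0,I_1$ containing $m_0,m_1>0$ units. Put $m=m_0+m_1$ and $K=K_{I_0}+K_{I_1}$. Condition on $\vartheta^l$, and let $\xi\in\{0,1\}^m$ indicate which positions of the block lie in $I_1$. Write $\mu_I$ for the law of $(\xi,X_I)$.

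Let $\kappa(\cdot\mid X_I)$ be the law of independent Bernoulli variables with success probabilities $p(X_i)$, where $p=(m_1/m)\,d\bar Q_{I_1}/d\bar Q_I$. We claim that
$$E_\mu W\big(\mu_I(\cdot\mid X_I),\kappa(\cdot\mid X_I)\big)\le3\sqrt{m(1+K)}. \tag{8}$$
If one half is empty, both laws are the same point mass and (8) is trivial.

Let $\lambda_I$ be the law under which $\xi$ is uniform subject to $\sum_i\xi_i=m_1$ and, given $\xi$, the $X_i\sim\bar Q_{I_{\xi_i}}$ are independent. Then $\operatorname{KL}(\mu_I\|\lambda_I)=K$. Under $\lambda_I$, the law of $\xi$ given $X_I$ is $\kappa$ conditioned on the sum $m_1$. Call this law $\kappa'$. By the chain rule,
$$E_\mu\operatorname{KL}\big(\mu_I(\cdot\mid X_I)\,\|\,\kappa'\big)\le K .$$

We convert this entropy bound into a transport bound, as in Marton (1986), using a martingale argument of the kind in Pemantle and Peres (2014). Let $f$ be $1$-Lipschitz on $\{0,1\}^m$, and reveal the coordinates in order under $\kappa'$. The two possible values of the next coordinate leave adjacent totals for the rest. By (E), each increment of the Doob martingale of $f$ lies in an interval of length $2$. Hoeffding's lemma gives $\log E_{\kappa'}e^{t(f-E_{\kappa'}f)}\le mt^2/2$. The Donsker–Varadhan inequality and Kantorovich duality then give $W(\cdot,\kappa')\le\sqrt{2m\operatorname{KL}(\cdot\|\kappa')}$. Hence
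$$E_\mu W\big(\mu_I(\cdot\mid X_I),\kappa'\big)\le\sqrt{2mK}.$$

Let $N$ be the sum of a fresh draw from $\kappa(\cdot\mid X_I)$. By (E), $W(\kappa',\kappa)\le E[\,|N-m_1|\mid X_I]$. Under $\lambda_I$ and given $\xi$, $N$ is a sum of independent Bernoulli variables with total mean $m\int p\,d\bar Q_I=m_1$. So $E_{\lambda_I}e^{t|N-m_1|}\le2e^{mt^2/8}$, and the Donsker–Varadhan inequality gives
$$E_\mu|N-m_1|\le\sqrt{m(K+\log2)/2}.$$
Adding the last two displays proves (8).

*Step 3: summing over scales.* Given $(X,\vartheta^l)$, let $\Gamma_l$ draw a value independently for each position $i$. The value comes from the posterior given $X_i$, under the likelihood $Q_t$ and the empirical distribution of $\theta$ restricted to that position's interval. Applying $\Gamma_l$ is the same as splitting every interval by $\kappa$ and then applying $\Gamma_{l+1}$.

For $l\ge k$, let $\mu_l(\cdot\mid O)$ draw $\vartheta^l$ from $\mu(\cdot\mid O)$ and then apply $\Gamma_l$. Then $\mu_k=\Gamma_k$. For large $l$, each interval contains at most one distinct value of $\theta$, so $\mu_l=\mu(\cdot\mid O)$.

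To couple $\mu_l$ and $\mu_{l+1}$, use the same $\vartheta^l$. Given $(X,\vartheta^l)$, the splits of different intervals are independent under both laws, so we may couple each as in (8). Give the same final value to positions sent to the same half. The other positions differ by at most $2^{-l}$. By Cauchy–Schwarz and (6),
$$E_\mu W\big(\mu(\cdot\mid O),\Gamma_k(\cdot\mid O)\big)\le\sum_{l\ge k}3\cdot2^{-l}\sqrt{n\,(2^l+D_{l+1}(B))}\le C\sqrt{hn}.$$
The same bound holds for $\nu$, with the same kernel $\Gamma_k$.

*Step 4: the coupling.* Couple $O$ and $O'$ maximally. On $\{O=O'\}$, couple $\vartheta$ and $\vartheta'$ optimally given $O$. The law of $O$ on this event is dominated by both marginals. So Step 3 and the triangle inequality give $E[\|\vartheta-\vartheta'\|_1;\,O=O']\le C\sqrt{hn}$. On this event we also have $X=X'$ and $\|\vartheta-\vartheta'\|_\infty\le h$. Step 1 and Markov's inequality at level $\epsilon/2$ give (7). ∎

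**Lemma 3.** *There is a universal $c_0>0$ such that the following holds. Let $Q_t=\mathcal N(t,\sigma^2)$, $B_i=\mathcal N(y_i,\sigma^2-\tau^2)$ and $\theta\in\hat\Theta_\gamma(y)$. If $2^{-l}\le c_0\sigma$ and $T^{-1/2}\le c_0$, then*
$$\max\{D_l(B),D_l(Q_\theta)\}\le C\Big(\frac{2^{-l}}{\sigma^2}+\frac{2^l(l+2)^2}{\gamma T}\Big).$$

*Proof.* Put $d=2^{-l}/\sigma$ and $\rho=T^{-1/2}$. Fix $I\in\mathcal D_l$ with $m=n_I>0$. Shift and rescale so that $\sigma=1$ and the values $t_i$ of the $\theta_i$ in $I$ average to zero. All points of $I$ then lie in $[-d,d]$, and $B_i=\mathcal N(t_i+\rho z_i,1-\rho^2)$. Write $b_i$, $q_i$ and $\bar q$ for the densities of $B_i$, $Q_{t_i}$ and $\bar Q_I$. By Jensen's inequality, $\bar q\ge e^{-d^2/2}\varphi$.

We apply Lemma 1 with $Q=\bar Q_I$. For the laws $Q_{t_i}$ we have $u=0$ and $v\le e^{3d^2/2}-1$. So $K_I\le Cd^2$, which proves the bound on $D_l(Q_\theta)$. Now consider $B$.

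*Bounding $v$.* We have $\int b_i^2/\varphi=(1-\rho^4)^{-1/2}\exp\{(t_i+\rho z_i)^2/(1+\rho^2)\}$, so
$$1+v\le e^{3d^2}(1-\rho^4)^{-1/2}\,\frac1m\sum_{i\in I}e^{2\rho^2z_i^2}.$$
The odd Hermite coefficients of $e^{az^2}$ vanish, and the coefficient of $H_{2j}$ is
$$(1-2a)^{-1/2}\Big(\frac{2a}{1-2a}\Big)^j\frac{(2j-1)!!}{\sqrt{(2j)!}},$$
whose last factor is at most one. Hence $e^{2\rho^2z^2}=(1-4\rho^2)^{-1/2}+\langle w,\psi(z)\rangle$ with $\|w\|\le C\rho^2$. It follows that
$$v\le C_1(d^2+\rho^2)+C_1\rho^2\sqrt{V_I/m} \tag{9}$$
for a universal $C_1$. Take $c_0$ small enough that the first term is at most $1/4$.

*Bounding $u$.* Let $e_{r,t}(x)=H_r(x-t)\varphi(x-t)/\varphi(x)=(r!)^{-1/2}\partial_t^re^{tx-t^2/2}$. For $|t|\le1$,
$$\|e_{r,t}\|^2_{L^2(\varphi)}=e^{t^2}\sum_{j=0}^r\binom rj\frac{t^{2j}}{j!}\le e\,2^r,\qquad\partial_te_{r,t}=\sqrt{r+1}\,e_{r+1,t}.$$
Let $A_t:\ell^2\to L^2(\varphi)$ send the $r$th basis vector to $(\sqrt2\rho)^re_{r,t}$ for $r\ge1$. Bounding Hilbert–Schmidt norms gives $\|A_t\|\le C\rho$ and $\|A_t-A_{t'}\|\le C\rho|t-t'|$. Mehler's formula gives $(b_i-q_i)/\varphi=A_{t_i}\psi(z_i)$.

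Write $A_{t_i}$ as a telescoping sum over the left endpoints of the dyadic intervals of levels $j\ge l$ that contain $\theta_i$. The term at level $j$ has norm at most $C\rho2^{l-j}$, and it is common to all units in the same interval of that level. Put $V_{I,j}=\sum_{I'\in\mathcal D_j,\,I'\subseteq I}V_{I'}$. Then
$$\Big\|\sum_{i\in I}A_{t_i}\psi(z_i)\Big\|\le C\rho\sum_{j\ge l}2^{l-j}\sum_{I'\in\mathcal D_j,\,I'\subseteq I}\sqrt{n_{I'}V_{I'}}\le C\rho\sqrt m\sum_{j\ge l}2^{l-j}\sqrt{V_{I,j}} .$$
Since $u=m^{-1}\int\big(\sum_i(b_i-q_i)\big)^2/\bar q$, Cauchy–Schwarz yields
$$u\le C\rho^2\sum_{j\ge l}2^{3(l-j)/2}V_{I,j}.$$

*Combining the bounds.* If $v\le1/2$, use $K_I\le2(u+v)$ and (9). If $v>1/2$, then (9) gives $v\le2C_1\rho^2\sqrt{V_I/m}$, so $K_I\le mv\le2mv^2\le C\rho^4V_I$. In both cases,
$$K_I\le C\Big(d^2+\rho^2+\rho^2\sum_{j\ge l}2^{3(l-j)/2}V_{I,j}\Big).$$
Membership in (3) gives $\sum_{I\in\mathcal D_l}V_{I,j}\le2^j(j+2)^2/\gamma$. Summing over $I$ completes the proof. ∎

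### A.2 Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Given $Y=y$, draw $X\sim\mathcal N(y,(\sigma^2-\tau^2)I_n)$ and report $(\tilde\delta(X),\tilde R(X)+\Delta)$. Unconditionally $X\sim\mathcal N(\theta,\sigma^2I_n)$, so this rule has the law claimed in (a). It remains to verify (2).

Fix $y$ and any $\theta\in\hat\Theta_\gamma(y)$. Since $l+2\le(k+2)(l-k+1)$ for $l\ge k$, Lemma 3 implies (6) when $c$ is small and the constant in the condition on $T$ is large. For small $c$, the last bound in (7) is at most $\sigma\sqrt n$.

Use the coupling of Lemma 2, and give the benchmark the same output at $X$ and $X'$ whenever they agree. By anonymity of the loss and the benchmark, the lottery's error probability at $\theta$ equals
$$P\{L(\tilde\delta(X),\vartheta)>\tilde R(X)+\Delta\}\le\epsilon+P\{L(\tilde\delta(X'),\vartheta')>\tilde R(X')\}\le\epsilon+\alpha .$$
The first inequality uses (7) and the definition of $\Delta$. The second uses (1), since $X'\mid\vartheta'\sim\mathcal N(\vartheta',\sigma^2I_n)$. This proves (a).

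For (b), let $\theta$ be the true value and let $r$ be a median of $\tilde R$ under $\theta$. With probability at least $1-\gamma$ we have $\theta\in\hat\Theta_\gamma(Y)$. Relabeling the input does not change the law of $\tilde R$. So on this event the coupling shows that the lottery gives $\{\tilde R\le r\}$ probability at least $1/2-\epsilon$. Condition the lottery on $\{\tilde R\le r\}$ and report the constant $r+\Delta$. At every point of $\hat\Theta_\gamma(Y)$, the error probability is at most $(\alpha+\epsilon)/(1/2-\epsilon)\le\beta$. Hence $R_\beta^*\le r+\Delta$. ∎

*Proof of Theorem 3.* Under $\theta$, the laws $B_i^Y$ are independent with means $Q_{\theta_i}$. For $I\in\mathcal D_l$ with $l\ge k$, Lemma 1 applies with $u=0$ and $v\le v_h$. So $E_\theta D_l(B^Y)\le2^{l+1}v_h$, and Markov's inequality gives coverage. By convexity of KL, $D_l(Q_\theta)\le2^{l+1}v_h$ for every $\theta$. For $\theta\in\hat\Theta(y)$, (5) gives
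$$D_l(B^y)\le\frac{4v_h}{\gamma h}\,2^{l-k}(l-k+1)^2 .$$
Thus (6) holds. Repeat the proof of Theorem 1, drawing $X_i\sim M(\cdot\mid y_i)$. ∎

### A.3 Proof of Theorem 2

Suppose the claim fails along a sequence $n\to\infty$ of problems, rules, parameters and thresholds $r=r_n$. Then
$$P\{R^*_\beta>r+\eta\}>\eta\qquad\text{and}\qquad P\{L(\tilde\delta(Y),\theta)\le r\}>\eta .$$
Pass to a subsequence along which the empirical law of $\theta$ converges to some $G$. Let $\Pi$ be the law of $(t,t+\tau Z)$ for independent $t\sim G$ and $Z\sim\mathcal N(0,1)$, and let $F$ be its second marginal. The empirical law of $(\theta_i,Y_i)$ converges to $\Pi$ in probability. So we can fix a sequence $y$ whose empirical law converges to $F$ and which satisfies $R_\beta^*(y)>r+\eta$. Fix $\omega>0$ with $3\sqrt\omega/\tau+2\omega<\eta$.

*Step 1: for every sequence $\theta'\in\hat\Theta_\gamma(y)$, the empirical law of $(\theta_i',y_i)$ converges to $\Pi$.* Put $z_i=(y_i-\theta_i')/\tau$. By (3), $n^{-1}\sum_{i:\theta_i'\in I}H_j(z_i)\to0$ for every dyadic $I$ and $j\ge1$. Taking $I=[0,1]$ shows that all empirical moments of $z$ are bounded, which gives tightness and uniform integrability.

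Approximate continuous functions uniformly by dyadic step functions. Every limit law of $(\theta_i',z_i)$ then satisfies $E[f(t)H_j(z)]=0$ for continuous $f$ and $j\ge1$. The normal law is determined by its moments, so in the limit $z$ is standard normal and independent of $t$. The limit law $G'$ of $t$ thus satisfies $G'*\mathcal N(0,\tau^2)=F$, which forces $G'=G$.

*Step 2: finding a good action.* Partition $\mathbb R$ into finitely many intervals, called bins. Let $x^\flat$ be a fixed point in the bin of $x$, with the bins chosen so that $\int|x-x^\flat|\,dF<\omega$. Call a pair of vectors $(\vartheta,x)$ *typical* if $\|x-x^\flat\|_1\le\omega n$ and its empirical law is within $d_n$ of $\Pi$ in the Prokhorov metric. Here $d_n\to0$ slowly enough that $(\theta,Y)$ is typical with probability tending to one.

Let $\vartheta$ be a uniform rearrangement of $\theta$, let $X\sim\mathcal N(\vartheta,\tau^2I_n)$, and let $a=\tilde\delta(X)$. By anonymity, with probability at least $\eta/2$ the pair is typical and $L(a,\vartheta)\le r$. Since $a$ and $\vartheta$ are independent given $X$, there are fixed $x$ and $a$ for which
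$$\mathcal G=\{\vartheta:(\vartheta,x)\text{ is typical and }L(a,\vartheta)\le r\}$$
has posterior probability at least $\eta/2$ given $X=x$.

Let $\mathcal H$ be the group of permutations that preserve the bin of every $x_i$. Some $\mathcal H$-orbit gives $\mathcal G$ conditional posterior probability at least $\eta/2$. Take $\vartheta^*\in\mathcal G$ in this orbit. Posterior weights are proportional to $e^{x^\top\vartheta/\tau^2}$, and $(x^\flat)^\top\vartheta$ is constant on the orbit. So weights within the orbit differ by a factor of at most $e^{n\omega/\tau^2}$.

For uniform $g\in\mathcal H$, put $f(g)=L(a,g\vartheta^*)$. We have shown that $P\{f\le r\}\ge(\eta/2)e^{-n\omega/\tau^2}$. The lower tail in (M) gives $Ef\le r+\sqrt{8\omega}/\tau+o(1)$. The upper tail then gives
$$P\{f(g)\le r+3\sqrt\omega/\tau\}\to1. \tag{10}$$

*Step 3: the case $\beta>0$.* Relabeling $y$ does not change $R_\beta^*(y)$, so put $y$ in the same order as $x$. Both empirical laws converge to the continuous law $F$, so $x_i$ and $y_i$ share a bin for all but $o(n)$ units. By Step 1, within each bin the empirical laws of $\vartheta^*$ and of any $\theta'\in\hat\Theta_\gamma(y)$ have the same limit. Hence there is a $g'\in\mathcal H$, depending on $\theta'$, with $\|\theta'-g'\vartheta^*\|_1=o(n)$. This is uniform in $\theta'$, because Step 1 holds for every sequence.

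Use the lottery $g^{-1}a$ with $g$ uniform on $\mathcal H$. Then
$$L(g^{-1}a,\theta')=L(a,g\theta')\le f(gg')+o(1),$$
and $gg'$ is uniform. By (10), $R_\beta^*(y)\le r+3\sqrt\omega/\tau+o(1)$, a contradiction.

*Step 4: labels and $\beta=0$.* We purify the lottery in the manner of Dvoretzky, Wald and Wolfowitz (1951). Pass to a subsequence along which $a$ gives label $j$ to a limiting share $p_{bj}$ of the units with $x_i$ in bin $b$. By the law of large numbers for sampling without replacement, the empirical law of $(a_i,(g\vartheta^*)_i)$ converges in probability to the law $\Lambda$ given by
$$\Lambda(\{j\}\times\cdot)=\sum_bp_{bj}\,\Pi(\cdot\times b).$$
Fix a sequence $g$ along which this convergence and the event in (10) both hold.

Within a large compact set, cut each bin into short intervals, and divide each interval among the labels in proportions $p_{bj}$. The densities of $\mathcal N(t,\tau^2)$, $t\in[0,1]$, are tight and equicontinuous. So this yields a step function $\ell:\mathbb R\to\{1,\dots,J\}$ for which the law of $(\ell(t+\tau Z),t)$ is within $\omega$ of $\Lambda$ in total variation.

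Start from the labels $\ell(y_i)$ and change at most $(\omega+o(1))n$ of them to obtain a rearrangement $a'$ of $a$. Then $a'\in\mathcal A$. By Step 1, for any $\theta'\in\hat\Theta_\gamma(y)$, every limit of the empirical law of $(a_i',\theta_i')$ is within $2\omega$ of $\Lambda$ in total variation and has the same label shares. Matching units label by label gives a $\pi$ with $\pi a'=a$ and $\|\pi\theta'-g\vartheta^*\|_1\le(2\omega+o(1))n$. Therefore
$$R_0^*(y)\le\sup_{\theta'\in\hat\Theta_\gamma(y)}L(a',\theta')\le r+3\sqrt\omega/\tau+2\omega+o(1),$$
again a contradiction. ∎

### A.4 Proof of Proposition 2

Let $\theta^0=(1/2,\dots,1/2)$.

*(i)* Take one action, the loss $L(\theta)=\|\theta-\theta^0\|_1/n$, and $Y=\theta^0+\tau Z$. Let $Z_i'=-Z_i$ if $|Z_i|\le1$, and $Z_i'=Z_i$ otherwise. Then $Z'$ is standard normal, so $\tau Z'\in\mathcal K$ with probability at least $3/4$. On that event the set contains $\theta'=Y-\tau Z'$, which lies in $\Theta$. By the law of large numbers, $L(\theta')/\tau\to2E[|Z_1|;|Z_1|\le1]>0.6$.

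For the benchmark, inverting the noncentral $\chi^2$ law of $\|X-\theta^0\|_2^2/\sigma^2$ gives an upper confidence bound for $\|\theta-\theta^0\|_2^2$ that is $O_P(\sigma^2\sqrt n)$ at $\theta^0$. Now use $L(\theta)\le\|\theta-\theta^0\|_2/\sqrt n$.

*A common step for (ii) and (iii).* Draw $\theta=\theta^0+\tau s$ with $s$ uniform on $\{\pm1\}^n$. Given $Y$, the $s_i$ are independent. Let $p_i=P(s_i=1\mid Y)$ and $d_i=\min(p_i,1-p_i)$. The $d_i$ are i.i.d. with mean $\Phi(-1)>0.15$. Let $\mathcal E$ be the event that $n^{-1}\sum_id_i\ge0.15$ and the confidence set has posterior probability at least $1/4$. By coverage and Markov's inequality, $P(\mathcal E)\ge2/3-o(1)$.

On $\mathcal E$, define for $w\in\{\pm1\}^n$
$$S(w)=\max\{w^\top s'/n:\ s'\in\{\pm1\}^n,\ \theta^0+\tau s'\in\hat\Theta(Y)\}.$$
Draw $w$ uniformly, and then draw the $s_i'$ independently with $P(s_i'=1\mid w)=p_i+w_id_i$. Marginally, $s'$ has the posterior law, and $E[w_is_i']=2d_i$. So $S(w)\ge1/4$ with probability at least $1/4-o(1)$. Changing one coordinate of $w$ changes $S$ by at most $2/n$. By the bounded differences inequality,
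$$P_w\{S(w)<1/5\}=o(1)\quad\text{uniformly on }\mathcal E. \tag{11}$$

*(ii)* Take $L(\theta)=w^\top(\theta-\theta^0)/n$ with $w$ uniform. Then $R_\beta^*\ge\tau S(w)$ and $L(\theta)/\tau=o_P(1)$. By (11), $R^*_\beta\ge L(\theta)+\tau/6$ with probability at least $2/3-o(1)$, averaged over $w$ and $\theta$. So it has probability at least $1/2$ for some fixed $w$ and $\theta$. The benchmark reports $w^\top(X-\theta^0)/n+\sigma\Phi^{-1}(1-\alpha)/\sqrt n$.

*(iii)* Draw $w_1,\dots,w_{n^2}$ independently and uniformly. Let $\mathcal A$ be the permutation group, acting on itself by left multiplication, and let
$$L(\pi,\theta)=\max_j\,(\pi w_j)^\top(\theta-\theta^0)/n .$$
This loss is anonymous and per-capita. On $\mathcal E$, (11) shows that for large $n$ the probability that some $\pi$ has $S(\pi w_j)<1/5$ for all $j$ is at most $n!\,2^{-n^2}\to0$. Otherwise $R_0^*\ge\tau/5$.

By Hoeffding's inequality, with probability tending to one every $w_j$ has coordinate average at most $3\sqrt{(\log n)/n}$ in absolute value. Hence we can fix vectors $w_j$ with this property, and a $\theta$, such that $P_\theta\{R_0^*\ge\tau/5\}\ge1/2$.

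The benchmark ignores the data and draws $\pi$ uniformly. For any parameter value, each term in the maximum has mean at most $1.5\sqrt{(\log n)/n}$. By (M), it exceeds its mean by $5\sqrt{(\log n)/n}$ with probability at most $n^{-25/8}$. A union bound over the $n^2$ terms shows that $7\sqrt{(\log n)/n}$ is a $1-\alpha$ certificate for large $n$. ∎
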